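# A Short Proof of the Sum Theorem of Marques Alves and Svaiter in General Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marques Alves and Svaiter proved that the sum of two maximal monotone operators in a real Banach space is maximal monotone, and gave convex representations of it, under two conditions on the projected domains of convex representations of the summands: their difference, and a translate of their intersection, must each generate a cone which is a closed subspace. We give a short proof of the complete statement, under the same hypotheses, starting from the theorems of Hahn–Banach and Baire.

*Keywords:* Maximal monotone operators, sum, nonreflexive Banach spaces, Fitzpatrick functions, Lagrange multipliers

*Mathematics Subject Classification:* 47H05, 49J52, 47N10

## 1. Introduction

Throughout, $X$ is a real Banach space and $X^*$ is its dual. We regard the duality product as a function on $X\times X^*$,
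$$\pi(x,x^*)=\langle x,x^*\rangle=x^*(x),$$
and identify an operator $T:X\rightrightarrows X^*$ with its graph. Its domain is denoted by $D(T)$. The operator is *monotone* if $\pi(v-w)\ge0$ for all $v,w\in T$. It is *maximal monotone* if, in addition, it contains every $z\in X\times X^*$ such that $\pi(z-w)\ge 0$ for all $w\in T$. The *sum*
$$T_1+T_2=\{(x,x_1^*+x_2^*)\mid (x,x_1^*)\in T_1,\ (x,x_2^*)\in T_2\}$$
of two maximal monotone operators is always monotone, but its maximality requires a qualification condition (QC).

For reflexive $X$, Rockafellar [10] showed that $\operatorname{int}(D(T_1))\cap D(T_2)\neq\emptyset$ is such a condition, and Attouch, Riahi and Théra [2] weakened it. A recent preprint of Yang [17] gives nonreflexive examples in which the sum is not maximal although one summand has full domain.

For general $X$, Voisei and Zălinescu [16, Corollary 4] obtained a sum theorem under relative interiority conditions on the domains. Marques Alves and Svaiter [8, Theorem 6.1] proved a theorem from which they recover that result. Let $C_1,C_2$ be the projections on $X$ of the domains of convex representations of $T_1,T_2$. Their theorem asserts that $T_1+T_2$ is maximal monotone, with explicit convex representations, if the cones generated by $C_1-C_2$ and by some translate of $C_1\cap C_2$ are closed subspaces.

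The proof in [8] computes the conjugate of a partial inf-convolution, uses the invariance of convex representations under conjugation [3], and then invokes the maximality criterion of [7, Theorem 3.1], which contains most of the difficulty. That criterion is proved by a weak-star separation, a restriction to a plane, a second conjugation formula, a biconjugation, and the solution of a regularized minimization problem by duality. Altogether the Attouch–Brézis theorem [1] is applied three times.

In this note we prove the full theorem without that criterion and without any calculus of conjugates. Each QC is used once, to produce one Lagrange multiplier in $X^*$. The main step is Lemma 3.2. There a constraint is chosen so that its multiplier gives, by an explicit formula, the point of $T_1+T_2$ needed for maximality, and the only estimate required is $(s+r)^2\ge0$. Section 2 proves the two standard facts that we use, Section 3 draws one consequence from each QC, and Section 4 deduces the theorem.

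Several ideas come from earlier work. The deduction of maximality in Section 4 follows Voisei's principle that a representable operator is maximal monotone as soon as its Fitzpatrick function majorizes $\pi$ [13, Theorem 3.4]. He used it in [15] to shorten the proof of the reflexive sum theorem. Lemma 3.1 is a conjugate-free form of the second argument for [13, Theorem 5.3]. Lemma 3.2 is a rank-one variant of the quadratic regularization used in [4, 11] and, on planes, in [7]. Tests of maximality along lines appear in [14]. Our contribution is the construction in Lemma 3.2 and the short proof that results from it. The comparison above is with the proof in [7, 8]; we did not have access to the full text of [16].

As for notation, we write $\operatorname{cone}M=\bigcup_{\lambda>0}\lambda M$, and $\Pr_X$ is the projection of $X\times X^*$ onto $X$. All topological notions refer to the norm. The symbol $\operatorname{cl}$ denotes the closure of a set or the lower semicontinuous (l.s.c.) closure of a function.

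## 2. Basic results

The effective domain of a function $f$ is $D(f)=\{f<\infty\}$, and $f^*$ is its Fenchel conjugate. Following Fitzpatrick [5], for a maximal monotone $T$ we let $\mathcal F_T$ be the family of l.s.c. convex functions $f:X\times X^*\to\mathbb R\cup\{\infty\}$ such that $f\ge\pi$ everywhere and $f=\pi$ on $T$. These are the *convex representations* of $T$.

The *tangent* to $\pi$ at $w=(y,y^*)$ is the continuous affine function $\ell_w$ given at $v=(x,x^*)$ by
$$\ell_w(v)=\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle=\pi(v)-\pi(v-w).\tag{1}$$
A convex function which touches $\pi$ from above majorizes the tangent at the point of contact. This is well known; see for instance [6, Lemma 4.1].

**Lemma 2.1.** *Let $f:X\times X^*\to\mathbb R\cup\{\infty\}$ be convex. If $f\ge\pi$ and $f(w)=\pi(w)$, then $f\ge\ell_w$.*

*Proof.* For $v\in X\times X^*$ and $0<\theta<1$, the hypotheses and (1) give
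$$\theta f(v)+(1-\theta)\pi(w)\ \ge\ \pi(\theta v+(1-\theta)w)\ =\ \theta\ell_w(v)+(1-\theta)\pi(w)+\theta^2\pi(v-w).$$
Thus $f(v)\ge\ell_w(v)+\theta\pi(v-w)$. Let $\theta\to0$. $\square$

The second fact is the classical multiplier rule of convex programming (cf. [1] and [18, Theorem 2.7.1(vii)]). To keep the note self-contained we include a proof, based on the open mapping argument of Robinson [9] and Ursescu [12].

**Lemma 2.2.** *Let $E$ be a Banach space, $F:E\to\mathbb R\cup\{\infty\}$ convex and l.s.c., and $A:E\to X$ continuous and affine. Suppose that $V=\operatorname{cone}A(D(F))$ is a closed subspace and that $F(e)\ge0$ whenever $Ae=0$. Then there is $u^*\in X^*$ such that*
$$F(e)\ge\langle Ae,u^*\rangle\qquad\forall e\in E.$$

*Proof.* As $0\in V$, the map $A$ vanishes at some point of $D(F)$. After a translation in $E$ we may assume that $0\in D(F)$ and that $A$ is linear. For $x\in V$ put
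$$p(x)=\inf\{\lambda F(e)\mid \lambda>0,\ e\in D(F),\ \lambda Ae=x\}<\infty.$$
This function is positively homogeneous, and it is subadditive because $F$ is convex. It is finite because $0\le p(0)\le p(x)+p(-x)$. The Hahn–Banach theorem gives a linear functional $\xi\le p$ on $V$, so that $\xi(Ae)\le F(e)$ for $e\in D(F)$. It suffices to show that $\xi$ is continuous, for then any continuous linear extension $u^*$ of $\xi$ to $X$ will do.

The set $K=\{e\mid \|e\|\le1,\ F(e)\le F(0)+1\}$ is closed, bounded and convex. For each $e\in D(F)$ it contains $\theta e$ for all small $\theta\ge 0$. Hence the symmetric convex set $A(K)\cap(-A(K))$ is absorbing in $V$. By Baire's theorem its closure contains a ball $B$ of $V$ centered at $0$, and so $B\subset A(K)+\frac12B$. Iterating this inclusion, we find for each $x\in B$ points $e_n\in K$ with
$$\frac x2=\sum_{n\ge1}2^{-n}Ae_n=A\Big(\sum_{n\ge1}2^{-n}e_n\Big)\in A(K).$$
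Therefore $\xi\le 2(F(0)+1)$ on $B$, and $\xi$ is continuous. $\square$

## 3. On the two qualification conditions

In this section $T_1,T_2:X\rightrightarrows X^*$ are maximal monotone, $h_i\in\mathcal F_{T_i}$ and $C_i=\Pr_X(D(h_i))$ for $i=1,2$, and
$$h(x,x^*)=\inf\{h_1(x,x_1^*)+h_2(x,x_2^*)\mid x_1^*+x_2^*=x^*\}.\tag{2}$$
We study the tangents lying below $h$. The first QC implies that they are tangents at points of $T_1+T_2$.

**Lemma 3.1.** *Suppose that $\operatorname{cone}(C_1-C_2)$ is a closed subspace. If $h\ge\ell_w$, then $w\in T_1+T_2$.*

*Proof.* Write $w=(y,y^*)$. For $v_i=(x_i,x_i^*)\in X\times X^*$ define
$$F(v_1,v_2)=h_1(v_1)+h_2(v_2)-\ell_w(x_1,x_1^*+x_2^*),\qquad A(v_1,v_2)=x_1-x_2 .$$
Then $A(D(F))=C_1-C_2$, and $h\ge\ell_w$ means that $F\ge0$ where $A=0$. Let $u^*$ be given by Lemma 2.2, and put $w_1=(y,y^*+u^*)$ and $w_2=(y,-u^*)$. For all $v_1,v_2$,
$$h_1(v_1)+h_2(v_2)\ \ge\ \ell_w(x_1,x_1^*+x_2^*)+\langle x_1-x_2,u^*\rangle\ =\ \ell_{w_1}(v_1)+\ell_{w_2}(v_2).$$
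Since $h_i=\pi$ on $T_i$, it follows from (1) that
$$\pi(v_1-w_1)+\pi(v_2-w_2)\ge0\qquad\forall v_1\in T_1,\ v_2\in T_2.$$
If $w_i\in T_i$, the $i$-th term can be made zero. If $w_i\notin T_i$, it can be made negative, by maximality of $T_i$. Hence $w_1\in T_1$ and $w_2\in T_2$, and so $w\in T_1+T_2$. $\square$

The second QC implies that the supremum of the tangents lying below $h$ majorizes $\pi$.

**Lemma 3.2.** *Suppose that $Y=\operatorname{cone}((C_1\cap C_2)-x_0)$ is a closed subspace for some $x_0\in X$. Then for every $z\in X\times X^*$ there is $w\in X\times X^*$ such that*
$$h\ge\ell_w\qquad\text{and}\qquad \ell_w(z)\ge\pi(z).$$

*Proof.* Write $z=(\bar x,\bar x^*)$ and let $a=x_0-\bar x$. For $e=(x,x_1^*,x_2^*,r)\in X\times X^*\times X^*\times\mathbb R$ we use the abbreviations
$$v=(x,x_1^*+x_2^*),\qquad s=\langle a,\,x_1^*+x_2^*-\bar x^*\rangle,$$
and define
$$F(e)=h_1(x,x_1^*)+h_2(x,x_2^*)-\ell_z(v)+r^2,\qquad Ae=x-\bar x-(s+2r)a.$$
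The function $F$ is convex and l.s.c., and $A$ is continuous and affine. Since $r$ is unrestricted in $D(F)$,
$$A(D(F))=(C_1\cap C_2)-\bar x+\mathbb Ra=(C_1\cap C_2)-x_0+\mathbb Ra.$$
The cone generated by this set is the subspace $Y+\mathbb Ra$, which is closed because $Y$ is closed and $\mathbb Ra$ has finite dimension. If $Ae=0$, then $h_i\ge\pi$ and (1) give
$$F(e)\ \ge\ \pi(v-z)+r^2=(s+2r)s+r^2=(s+r)^2\ \ge\ 0.$$

Let $u^*$ be given by Lemma 2.2, and put
$$t=-\langle a,u^*\rangle,\qquad d=(ta,u^*),\qquad w=z+d,$$
so that $\pi(d)=-t^2$. For $r=t$, the inequality $F(e)\ge\langle Ae,u^*\rangle$ reads
$$\begin{aligned}h_1(x,x_1^*)+h_2(x,x_2^*)&\ge\ell_z(v)+\langle x-\bar x,u^*\rangle+ts+t^2\\&=\ell_z(v)+\ell_d(v-z)=\ell_w(v),\end{aligned}$$
where both equalities come from (1). Thus $h\ge\ell_w$. Finally, $\ell_w(z)=\pi(z)-\pi(d)=\pi(z)+t^2\ge\pi(z)$. $\square$

## 4. The sum theorem in general Banach spaces

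We can now prove [8, Theorem 6.1].

**Theorem 4.1.** *Let $X$ be a real Banach space and $T_1,T_2:X\rightrightarrows X^*$ maximal monotone. Take $h_1\in\mathcal F_{T_1}$ and $h_2\in\mathcal F_{T_2}$, and define $h$ by (2). Assume that, for some $x_0\in X$, both*
$$\bigcup_{\lambda>0}\lambda\big(\mathrm{Pr}_X(D(h_1))-\mathrm{Pr}_X(D(h_2))\big)
\quad\text{and}\quad
\bigcup_{\lambda>0}\lambda\big((\mathrm{Pr}_X(D(h_1))\cap\mathrm{Pr}_X(D(h_2)))-x_0\big)$$
*are closed subspaces. Then $T=T_1+T_2$ is maximal monotone,*
$$T=\{(x,x^*)\in X\times X^*\mid h(x,x^*)=\langle x,x^*\rangle\},\tag{3}$$
*and the functions $\operatorname{cl}h$ and $g(x,x^*)=h^*(x^*,x)$ belong to $\mathcal F_T$.*

*Proof.* The function $h$ is convex, being a partial infimum of a jointly convex function. Since $h_i\geq\pi$ with equality on $T_i$, we have $h\ge\pi$ with equality on $T$. Together with Lemmas 2.1 and 3.1, this gives
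$$w\in T\ \Longrightarrow\ h(w)=\pi(w)\ \Longrightarrow\ h\ge\ell_w\ \Longrightarrow\ w\in T.\tag{4}$$
So these conditions are equivalent, and (3) holds. By (4) and Lemma 3.2, the convex function $\varphi=\sup_{w\in T}\ell_w$ (the Fitzpatrick function of $T$) satisfies
$$\pi\le\varphi\le h.\tag{5}$$

Suppose that $\pi(z-w)\ge0$ for all $w\in T$. Then $\varphi(z)\le\pi(z)$ by (1). Now (5) and Lemma 2.1 give $\ell_z\le\varphi\le h$, and so $z\in T$ by (4). As $T$ is monotone, it is maximal monotone.

It remains to check the two representations. The function $\operatorname{cl}h$ is convex and l.s.c., and $\pi\le\operatorname{cl}h\le h$ because $\pi$ is continuous. Hence $\operatorname{cl}h\in\mathcal F_T$. By definition, for $w=(y,y^*)$,
$$g(w)=\sup_{v=(x,x^*)\in D(h)}\big[\langle x,y^*\rangle+\langle y,x^*\rangle-h(v)\big]=\pi(w)+\sup_{v\in D(h)}\big[\ell_w(v)-h(v)\big].$$
The first expression shows that $g$ is convex and l.s.c. Restricting its supremum to $v\in T$, where $h=\pi$, gives $g\ge\varphi\ge\pi$. The second expression and (4) give $g\le\pi$ on $T$. Therefore $g\in\mathcal F_T$. $\square$
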